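# Undetectable Backdoors Beyond the Statistical Threshold: Input Reconstruction and Optimal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a deep network whose first layer compresses $n$ discrete inputs to $m=o(n/\log n)$ numbers. Bogdanov, Rosen and Vafa showed that its trainer can undetectably plant collisions that are accurate to about $n/m$ bits. We show that the trainer's advantage extends to $n^{2-\varepsilon}/m$ bits, and that in this range it includes the power to read the input. Our hardness results assume learning with errors (LWE) with subexponential modulus.

First, a statistically undetectable change to the randomness of the first layer lets the trainer recover every input exactly from the network's output. Any other efficient observer, even one holding all the weights, guesses only a $1/2+o(1)$ fraction of the bits of a random input. Second, the collision backdoor of Bogdanov, Rosen and Vafa stays computationally undetectable when its strength is raised from about $2^{n/m}$ to $2^{n^{2-\varepsilon}/m}$. This answers their open question for these values of $m$, and the exponent $2$ is optimal. As a by-product, we base random subset sum on worst-case lattice problems for bit lengths up to $n^{2-\varepsilon}$, matching the exponent of the Lagarias–Odlyzko algorithm.

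## 1 Introduction

Users of a model trained by someone else often keep their data and share only the model's outputs. An embedding is much shorter than the image or document it came from. If attempts to invert it fail, it is tempting to regard it as safe to share. Those attempts, however, are made by people who did not train the model.

Bogdanov, Rosen and Vafa [BRV26] proved that the trainer can hold a power that nobody else has. Their networks begin with a Gaussian matrix $A\in\mathbb R^{m\times n}$. The trainer samples it together with a key $z\in\{\pm1\}^n$ satisfying $\|Az\|_\infty\le\kappa\sqrt n$, so that $x$ and $x+z$ nearly collide for every input $x$. For $\kappa\approx2^{-n/m}$ the matrix is statistically close to Gaussian, and no efficient outsider finds a comparable collision. The ratio between the two collision distances is the *strength* of the backdoor.

The value $2^{-n/m}$ is a statistical threshold: well below it, an honest matrix has no such $z$. They leave open whether smaller values of $\kappa$ still escape efficient detection. We study the broader question:

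> *How far past the statistical threshold does the trainer's advantage extend, and what can the trainer do there?*

### 1.1 Our Results

We consider models $F(x)=g(Ax)$ on inputs $x\in\{-B,\dots,B\}^n$ with $B\le\mathrm{poly}(n)$. Here $A$ is the first layer and $g$ is the rest of the network.

Our first result gives a new kind of control. The first layer need not be frozen. It may be any trained matrix of polynomial magnitude plus Gaussian noise of at least inverse-polynomial size, stored with $\ell$ fractional bits. This covers the frozen layer of [BRV26], as well as training that ends with a noisy gradient step. For reconstruction we need $g$ to be stably invertible, which holds for the Leaky ReLU networks of [BRV26].

**Theorem 1** (Informal; see Theorem 5.2). *Let $\ell\ge C(n/m)\log n$ for a suitable constant $C$. By changing only how the noise is sampled, the trainer obtains a model and a key such that:*

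1. *the model is within total variation distance $2^{-n}$ of an honest one;*
2. *the key recovers every input $x$ exactly from $F(x)$, in polynomial time; and*
3. *under LWE, for every $\varepsilon>0$, an efficient observer without the key reconstructs $x$ no better than is possible from an encoding of $x$ in $O\big((m+n^{\varepsilon}\sqrt{m\ell})\log n\big)$ bits.*

*If computational undetectability suffices and $m=o(n/\log n)$, then precision $\ell=(1+o(1))(n/m)\log(2B+1)$ is enough. This is the information-theoretic limit.*

For example, take $m=o(n/\log n)$, $m\ell\le n^{2-\Omega(1)}$, and $x$ uniform in $\{\pm1\}^n$. The trainer gets every coordinate right. Everyone else gets at most a $1/2+o(1)$ fraction right.

Our second result determines the largest possible strength of a collision backdoor. The setting is that of [BRV26]: $A$ is a frozen Gaussian matrix, and $g$ is bi-Lipschitz with distortion $\xi$.

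**Theorem 2** (Informal; see Theorem 6.1, Corollary 6.6 and Theorem 6.7). *Let $m=n^{\Omega(1)}$, $m=o(n/\log n)$ and $0<\varepsilon<1$. Under LWE, the sampler of [BRV26] with $\kappa=2^{-n^{2-\varepsilon}/m}$ gives a backdoor of strength*
$$\frac{2^{n^{2-\varepsilon}/m}}{\xi\cdot\mathrm{poly}(n)},$$
*which efficient tests detect with advantage only $O(\sqrt{m/n})$. Unconditionally, every backdoor of strength above $\xi\cdot2^{(1+o(1))n^2/m}$ in this class of models can be detected in polynomial time.*

The advantage bound is also tight, since the Frobenius norm test of [BRV26] attains $\Omega(\sqrt{m/n})$. The condition $m=o(n/\log n)$ covers every $m$ for which their strength guarantee is superpolynomial. It does not cover the constant compression ratios of their experiments.

### 1.2 Interpretations

For constant $B$ and $m$ as in Theorem 2, a Gaussian layer has three regimes, according to the accuracy $2^{-\ell}$ at which its output is observed.

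| Bits of accuracy | Honest layer | Trainer | Everyone else |
|---|---|---|---|
| $\log n\ll\ell\ll n/m$ | has collisions | can know one [BRV26] | cannot find one |
| $n/m\ll\ell\le n^{2-\varepsilon}/m$ | is injective | can invert it, or plant a collision | can neither invert nor detect |
| $\ell\gg n^2/m$ | is injective | has neither advantage | can invert [GZ18] and detect |

In the middle regime, a privacy audit that runs inversion attacks says nothing about the trainer. On random inputs all efficient attacks fail, while the trainer may be reading every input. With the statistical version of Theorem 1, even an unbounded inspection of the weights cannot tell whether such a key is held.

### 1.3 Cryptographic Assumptions & Subset Sum

We assume that LWE in dimension $d$ with modulus up to $2^{d^{1-\delta}}$ is hard for efficient adversaries, for every constant $\delta>0$. By known quantum reductions, this follows from the worst-case hardness of approximating shortest vectors within all such factors. Worst-case hardness of this kind is also necessary for Theorem 2 (Section 6.4).

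The case $m=1$ has a consequence outside machine learning. Lagarias and Odlyzko [LO85] solve random subset sum in polynomial time once the $n$ numbers have $Cn^2$ bits. Joux and Węgrzycki [JW26] recently halved the constant. We show that the exponent cannot be lowered.

**Corollary 3.** *Under Assumption 3.1, let $2n\le L\le n^{2-\varepsilon}$ for a constant $\varepsilon>0$. Let $a_1,\dots,a_n$ be uniform $L$-bit integers and let $x$ be uniform in $\{0,1\}^n$. Given $a$ and $\langle a,x\rangle$, every efficient algorithm finds a subset with that sum with only negligible probability.*

The earlier worst-case reductions that we know for sums of random numbers [Ajt96, BSV21, VV25] concern the dense regime, where solutions exist without being planted.

### 1.4 Related Work

**Backdoors in neural networks.** Goldwasser, Kim, Vaikuntanathan and Zamir [GKVZ22] introduced cryptographically undetectable backdoors. Their constructions, and recent ones for image classifiers [CPP+26, ERGS26], let the trainer change predictions. The closest work to ours is [BRV26], whose collision resistance rests on [VV25, BRVV25]. We use its sampler and its second-moment bound. It also observes that lattice reduction recovers the key when $\kappa$ is extremely small, and our upper bound quantifies that observation. Malekzadeh, Borovykh and Gündüz [MBG21] show empirically that a trainer can encode private attributes of an input in a classifier's output, without a proof of undetectability.

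**Lossy functions.** In the terminology of Peikert and Waters [PW08], we show that a Gaussian layer is a lossy trapdoor function. Replacing a random matrix by LWE samples so that it loses information is an idea of Goldwasser, Kalai, Peikert and Vaikuntanathan [GKPV10]. We follow the short-secret form of the argument due to Micciancio and Peikert [MP13]. These works compute modulo the LWE modulus. We need real coordinates with many more bits than that modulus. For Theorem 2 we must also match a Gaussian distribution conditioned on an exponentially unlikely event.

**Digits and trapdoors.** Lyubashevsky, Palacio and Segev [LPS10] observed that the carries in a subset sum behave like LWE noise. Faust, Masny and Venturi [FMV16] combined this with the trapdoors of [MP12]. Our decoder uses the same combination, and its optimal-precision variant uses the multi-bit encryption of [PVW08]. The near-uniformity of a Gaussian modulo a fine grid is the smoothing phenomenon of [MR07].

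## 2 Overview of Our Construction

### 2.1 Trapdoors in the Low-Order Digits

After its first $O(\log n)$ bits, the digits of a Gaussian weight are almost exactly uniform. The trainer can therefore fill them with any matrix $U$ over $\mathbb Z_p$ that looks uniform. One row of $A$ holds many rows of $U$, one per digit position. The digits of $Ax$ then spell out $Ux\bmod p$, up to small carries. If $U$ has a decoding trapdoor, the trainer recovers $x$.

### 2.2 A Lossy Mode

To show that nobody else can do so, we fill the same digits with LWE samples of dimension $d$ and modulus $q$, using a fresh short secret for each column. The secrets, errors and carries are all small integers. So the matrix factors, up to scaling, as $WT$, where $T$ has small integer entries and about
$$m+d+\frac{m\ell}{\log q}$$
rows. Now $Ax$ depends on $x$ only through $Tx$. LWE remains hard with $\log q$ almost as large as $d$, so the number of rows can be about $m+\sqrt{m\ell}$. Most of the input is lost until $m\ell$ approaches $n^2$.

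### 2.3 Collisions Below the Threshold

In the lossy mode, $Az$ is tiny as soon as $Tz$ equals a suitable small integer vector $v$. This condition costs only $O(\log n)$ bits per row of $T$, however small $\kappa$ is. The matrix $T$ is thus on the satisfiable side of its own statistical threshold.

A second-moment calculation shows that we can then change $v$ without noticeably changing the distribution of $T$. We add to $v$ a multiple of one more LWE witness. This moves $Az$ to a pseudorandom point of a box of inverse-polynomial width. On leaving the lossy mode, we arrive at the sampler of [BRV26] with inverse-polynomial $\kappa$, which is statistically close to Gaussian.

## 3 Preliminaries

Logarithms are base two, $m\le n$, and $n$ is sufficiently large. We write $[-B:B]$ for the integers of magnitude at most $B$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Euclidean norm, the Frobenius norm and the largest magnitude of an entry. We write $\lfloor y\rfloor_\eta$ for $y$ rounded down to a multiple of $\eta$, entry by entry. The letter $G$ denotes a fresh standard Gaussian matrix, and $\Theta$ a fresh array of independent uniform entries in $[0,1)$.

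Efficient adversaries are polynomial-size circuits. As in [BRV26], real numbers are handled to $\mathrm{poly}(n)$ bits, and we suppress the resulting negligible errors.

### 3.1 Learning with Errors

Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$, and let $\mathcal D_s$ be the distribution on $\mathbb Z$ with mass proportional to $\varphi_s$. Let $n^{\Omega(1)}\le d\le\mathrm{poly}(n)$, and let $q$ be a power of two with $1\le\log q\le\mathrm{poly}(n)$. Let $\chi$ be $\mathcal D_{\sqrt d}$ conditioned on $[-d:d]$.

We say that $\mathrm{LWE}(d,q)$ *holds* if, for every $k\le\mathrm{poly}(n)$, the pair $(C,\,Cs+e\bmod q)$ is computationally indistinguishable from uniform. Here $C\in\mathbb Z_q^{k\times d}$ is uniform, $s\sim\chi^d$ and $e\sim\chi^k$. By a hybrid argument, the same then holds for polynomially many independent pairs $(s,e)$ sharing one $C$.

**Assumption 3.1.** For every constant $\delta>0$, $\mathrm{LWE}(d,q)$ holds whenever $d^2\le q\le2^{d^{1-\delta}}$.

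An attack on $\mathrm{LWE}(d,q)$ yields a quantum algorithm that approximates the length of the shortest vector in every $d$-dimensional lattice within a factor $q\cdot\mathrm{poly}(d)$ [Reg09, PRS17]. The passage to short secrets is in [ACPS09, BLP+13].

For a precision $\ell\le\mathrm{poly}(n)$, put
$$D^*=d+3m+\frac{m\ell}{\log q}.$$
For any constant $\varepsilon>0$, Assumption 3.1 covers $d=\lceil n^\varepsilon\sqrt{m\ell}\rceil$ and $\log q=\lceil n^{\varepsilon/2}\sqrt{m\ell}\rceil$. This choice gives
$$D^*=O\big(m+n^\varepsilon\sqrt{m\ell}\big).\tag{1}$$
In particular, we can take $D^*=o(n/\log n)$ whenever $m=o(n/\log n)$ and $m\ell\le n^{2-\Omega(1)}$.

### 3.2 Gaussians

By Poisson summation, for $s\ge1$ and $y\in\mathbb R$,
$$\sum_{k\in\mathbb Z}\varphi_s(y+k)=1\pm3e^{-2\pi^2s^2}.\tag{2}$$

**Lemma 3.2.** *Let $a_0\in\mathbb R$ and $\sigma/(2n)<\tau\le\sigma/n$. There is an efficient randomized map $\mathsf{Lift}$ that sends $u\in[0,1)$ to a number $a$ with $a/\tau\equiv u\pmod1$ and $|a-a_0|\le n\sigma$. If $u$ is uniform, then $a$ is within total variation distance $e^{-\Omega(n^2)}$ of $\mathcal N(a_0,\sigma^2)$.*

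*Proof.* Choose $a$ among the $O(n^2)$ points of $\tau(\mathbb Z+u)$ within $n\sigma$ of $a_0$, with probability proportional to $\varphi_\sigma(a-a_0)$. Without the truncation, and for uniform $u$, the density of $a$ would be
$$\frac{\varphi_\sigma(a-a_0)}{\tau\sum_k\varphi_\sigma(a-a_0+\tau k)}.$$
The denominator is $1\pm e^{-\Omega(n^2)}$ by (2). The truncation removes mass $e^{-\Omega(n^2)}$. ∎

**Lemma 3.3.** *Let $Y\in\mathbb R^N$ be Gaussian with any mean and covariance $\Sigma\succeq s^2I$. The following bounds hold in total variation distance.*

* *(a) $Y+y$ is within $\|y\|/s$ of $Y$, for every fixed $y$.*
* *(b) If $s\ge N$, then $\lfloor Y\rfloor+\Theta$ is within $O(N/s)$ of $Y$.*
* *(c) If $s\ge N$, then $\lfloor Y\rfloor$ is within $O(N/s)$ of the distribution on $\mathbb Z^N$ whose mass is proportional to the density of $Y$.*
* *(d) $\mathcal N(0,I+\Xi)$ is within $\|\Xi\|_F$ of $\mathcal N(0,I)$, for every $\Xi\succeq0$.*

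*Proof.* Items (a) and (d) follow from Pinsker's inequality and the formula for the Kullback–Leibler divergence of Gaussians. For the others, let $f$ be the density of $Y$ and let $Z=\Sigma^{-1/2}(Y-\mathbb EY)$. Then
$$\left|\ln\frac{f(\lfloor Y\rfloor)}{f(Y)}\right|\le\frac{\sqrt N\,\|Z\|}{s}+\frac N{2s^2}.$$
Since $\mathbb Ee^{t\|Z\|}\le e^{t\sqrt N+t^2/2}$ for $t\ge0$, we get $\int|f(\lfloor y\rfloor)-f(y)|\,dy=O(N/s)$. Integrating over each unit cube gives $\sum_k|f(k)-\Pr(\lfloor Y\rfloor=k)|=O(N/s)$. The second estimate implies (c), and the two together imply (b). ∎

## 4 A Lossy Mode for Random Gaussian Projections

Fix a constant $c\ge1$ and a noise level $n^{-c}\le\sigma\le1$. For $A_0\in\mathbb R^{m\times n}$ with $\|A_0\|_\infty\le n^c$, the *noisy layer* around $A_0$ is
$$A=\lfloor A_0+\sigma G\rfloor_{2^{-\ell}}.$$
In this section and the next, $\tau$ is the power of two in $(\sigma/(2n),\sigma/n]$, so $\log(1/\tau)=O(\log n)$. We apply $\mathsf{Lift}$ entrywise, centered at the entries of $A_0$. We will prove the following.

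**Theorem 4.1.** *Assume $\mathrm{LWE}(d,q)$ and $\ell>\log(1/\tau)$. There is an efficient algorithm that, given $A_0$, outputs $W\in\mathbb Z^{m\times D}$ and $T\in\mathbb Z^{D\times n}$ such that:*

* *$D\le D^*$ and $\|T\|_\infty\le D^3+O(n^{2c+1})$; and*
* *$2^{-\ell}WT$ is computationally indistinguishable from the noisy layer around $A_0$, even given $A_0$ and any data efficiently generated with it.*

### 4.1 Sampling the Factorization

**Lemma 4.2.** *Let $Q$ be a power of two with $2\le Q\le2^\ell$. Put $r=\lceil\log Q/\log q\rceil$ and $D=d+mr+m$, so that $D\le D^*-m$. From a uniform $C\in\mathbb Z_q^{mr\times d}$ one can efficiently compute $W\in\mathbb Z^{m\times D}$, and efficiently sample* witnesses *$t\in\mathbb Z^D$, with the following properties.*

1. *$\|W\|_\infty\le Q$, and $W$ contains $I_m$ and $QI_m$ as sets of columns.*
2. *$\|t\|_\infty\le D^3$ and $Wt\in\{0,\dots,Q-1\}^m$.*
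3. *Under $\mathrm{LWE}(d,q)$, polynomially many independent samples of $Wt$ are computationally indistinguishable from uniform samples of $\{0,\dots,Q-1\}^m$, even given $C$.*

*Proof.* Regard $C$ as an integer matrix with entries in $[0,q)$. Let $\Gamma=I_m\otimes(1,q,\dots,q^{r-1})$ be the matrix that assembles $m$ numbers from their base-$q$ digits. Define
$$W=\big[\ \Gamma C\bmod Q\ \big|\ \Gamma\ \big|\ QI_m\ \big].$$
Item 1 holds because $q^{r-1}<Q$.

To sample a witness, draw $s$ and $e$ from $\chi$ and write $Cs+e=y+qk$ with $y\in\{0,\dots,q-1\}^{mr}$. Then $\|k\|_\infty\le d^2$. In each of the $m$ blocks of $k$, move every entry to the next digit position, discard the last, and put zero in the first. Call the result $k'$. Since $Q$ divides $q^r$, we have $q\Gamma k\equiv\Gamma k'\pmod Q$. Hence
$$y':=(\Gamma C\bmod Q)\,s+\Gamma(e-k')\equiv\Gamma y\pmod Q.$$
Output $t=(s,\ e-k',\ -\lfloor y'/Q\rfloor)$. Then $Wt=\Gamma y\bmod Q$. The three parts of $t$ are bounded by $d$, $2d^2$ and $(1+2r)d^2$, each at most $D^3$. This proves item 2.

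If $y$ is replaced by a uniform vector, then $\Gamma y$ is uniform in $\{0,\dots,q^r-1\}^m$, and so it is uniform modulo $Q$. This proves item 3. ∎

We write $\iota_1$ and $\iota_Q$ for the $0/1$ matrices that select the columns in item 1. Thus $W\iota_1=I_m$ and $W\iota_Q=QI_m$.

### 4.2 Putting It All Together

*Proof of Theorem 4.1.* Apply Lemma 4.2 with $Q=\tau2^\ell$, and let the columns of $T_0$ be $n$ independent witnesses. Put $U=WT_0$ and $\tilde A=\mathsf{Lift}((U+\Theta)/Q)$. Then $\tilde A=\tau J+2^{-\ell}(U+\Theta)$ for an integer matrix $J$ with $\|J\|_\infty\le(n^c+n)/\tau+1=O(n^{2c+1})$. Therefore
$$\lfloor\tilde A\rfloor_{2^{-\ell}}=2^{-\ell}(QJ+U)=2^{-\ell}W(T_0+\iota_QJ).$$
Output $W$ and $T=T_0+\iota_QJ$. By Lemma 4.2, an efficient test cannot tell $U$ from a uniform matrix. For uniform $U$, Lemma 3.2 shows that $\tilde A$ is within negligible distance of $A_0+\sigma G$. ∎

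*Proof of Corollary 3.* Except with probability $2^{n-L}\le2^{-n}$, no subset other than $x$ has sum $\langle a,x\rangle$. So it suffices to bound the probability of outputting $x$.

Apply Lemma 4.2 with $m=1$, $\ell=L$ and $Q=2^L$. By (1) we may take $D=o(n/\log n)$. Replacing the row vector $a$ by $WT_0$ changes the success probability negligibly. Now fix $W$, $T_0$ and the algorithm's coins. Its output is a function of $T_0x$, which takes at most $(2nD^3+1)^D=2^{o(n)}$ values. So the output equals $x$ with probability at most $2^{o(n)-n}$. ∎

## 5 Reconstruction Backdoors for Neural Networks

### 5.1 Defining Reconstruction

The honest training algorithm $\mathsf{ModelGen}$ has three steps.

1. An arbitrary efficient procedure outputs $A_0$, with $\|A_0\|_\infty\le n^c$, and a state.
2. The first layer $A$ is the noisy layer around $A_0$.
3. An arbitrary efficient procedure, given the state and $A$, outputs $g$. The model is $F(x)=g(Ax)$.

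Call $g$ *$\Lambda$-invertible* if its description yields an efficient map $g^\dagger$ with $\|g^\dagger(y)-u\|\le\Lambda\|y-g(u)\|$ for all $y$ and $u$. The deep networks of [BRV26] have this property. Undo each Leaky ReLU, subtract each bias, and apply the pseudoinverse of each weight matrix. Then $1/\Lambda$ is the product of the leak slopes and the smallest singular values, which is their lower Lipschitz bound.

**Definition 5.1.** A distribution of models *reveals at most $R$ bits* if the following holds. Let $x\in[-B:B]^n$ be drawn, independently of the model, from any efficiently samplable distribution, and let $\mathsf{Good}$ be any efficient predicate. Then every efficient adversary $\mathcal A$ satisfies
$$\Pr\big(\mathsf{Good}(x,\mathcal A(F,Ax))\big)\le\max_{|\mathcal S|\le2^R}\Pr_x\big(\exists\hat x\in\mathcal S:\mathsf{Good}(x,\hat x)\big)+\mathrm{negl}(n).$$

The maximum is the success probability of the best $R$-bit encoding of $x$. The adversary receives all the weights and the exact value of $Ax$, from which it can compute $F(x)$. For uniform $x\in\{\pm1\}^n$, Hoeffding's inequality bounds its chance of guessing $(1/2+\delta)n$ coordinates by $2^Re^{-2\delta^2n}+\mathrm{negl}(n)$.

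**Theorem 5.2.** *Let $B,\ell\le\mathrm{poly}(n)$. There is $\ell_0=O((n/m)\log n)$ such that the following holds for $\ell\ge\ell_0$. One can change how the noise in $\mathsf{ModelGen}$ is sampled, efficiently, so that it also outputs a key and has these properties.*

1. ***Undetectability.*** *The model, together with all its training randomness, is within total variation distance $2^{-n}$ of the honest one.*
2. ***Reconstruction.*** *If $g$ is $\Lambda$-invertible, then a polynomial-time algorithm with the key recovers every $x\in[-B:B]^n$ from any vector within distance $2^{-\ell_0}/\Lambda$ of $F(x)$.*
3. ***Hardness without the key.*** *Under $\mathrm{LWE}(d,q)$, both the honest and the backdoored models reveal at most $O(D^*\log n)$ bits.*

*If $m=o(n/\log n)$ and Assumption 3.1 holds, one may instead take $\ell_0=(1+o(1))(n/m)\log(2B+1)$, with computational indistinguishability in item 1. The leading constant cannot be reduced.*

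Here the training randomness means the matrix $G$ and the coins of steps 1 and 3. Theorem 1 follows by (1).

### 5.2 Construction

Let $p\ge2$ be an integer, and let $U\in\{0,\dots,p-1\}^{mr\times n}$ have rows indexed by pairs $(i,k)$ with $i\le m$ and $k\le r$. We write $U$ into the weights as follows.

> **$\mathsf{Embed}(A_0,U)$**
>
> 1. For all $i,j$, set $u_{ij}=\sum_{k=1}^rU_{(i,k),j}\,p^{-k}+\Theta_{ij}\,p^{-r}$.
> 2. Set $\tilde A=\mathsf{Lift}(u)$, and record $(\tilde A-A_0)/\sigma$ as the noise matrix.
> 3. Output $A=\lfloor\tilde A\rfloor_{2^{-\ell}}$.

If $U$ is uniform, then so is $u$. In that case the noise matrix is within $e^{-\Omega(n^2)}$ of Gaussian, by Lemma 3.2. Put $\ell_0=\lceil r\log p\rceil+\log(1/\tau)$.

**Lemma 5.3.** *Let $\ell\ge\ell_0$, $x\in[-B:B]^n$ and $\|y-Ax\|_\infty\le2^{-\ell_0}$. Define $b_{(i,k)}=p^ky_i/\tau$. Then $b\equiv Ux+e\pmod p$ for a real vector $e$ with $\|e\|_\infty\le3nB$.*

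*Proof.* Modulo $p$, the number $p^k\tilde A_{ij}/\tau$ equals $U_{(i,k),j}$ plus a number in $[0,1)$. Since $x$ is integral, $p^k(\tilde Ax)_i/\tau$ is within $nB$ of $(Ux)_{(i,k)}$ modulo $p$. Moreover,
$$\|y-\tilde Ax\|_\infty\le(nB+1)2^{-\ell_0}\le(nB+1)\tau p^{-r},$$
which adds an error of at most $nB+1$. ∎

*Proof of Theorem 5.2.* Choose a prime $p$ with $(10nB)^4\le p\le2(10nB)^4$. Put $\Delta=\lfloor p/(2B+1)\rfloor\ge p/(4B)$ and $r=\lceil4n/m\rceil$. Then $\ell_0=O((n/m)\log n)$.

The key is a uniform matrix $S\in\{0,\dots,\lfloor\sqrt p\rfloor\}^{n\times3n}$. Sample $U_1\in\mathbb Z_p^{3n\times n}$ uniformly and set
$$U_2=SU_1+\Delta I_n\bmod p.$$
Stack $U_1$ and $U_2$, pad with uniform rows to obtain $U$, and run $\mathsf{Embed}$.

**Undetectability.** Each row of $S$ is uniform on at least $p^{3n/2}$ elements of $\mathbb Z_p^{3n}$, and $s\mapsto s^\top U_1$ is a universal hash into $\mathbb Z_p^n$. By the leftover hash lemma [HILL99], each row of $SU_1$ is within $\frac12\sqrt{p^n/p^{3n/2}}$ of uniform, jointly with $U_1$. The rows are independent given $U_1$, so $U$ is within $np^{-n/4}$ of uniform. The total distance is at most $np^{-n/4}+e^{-\Omega(n^2)}\le2^{-n}$, and the rest of training cannot increase it.

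**Reconstruction.** Apply $g^\dagger$ to obtain $y$ with $\|y-Ax\|\le2^{-\ell_0}$. Lemma 5.3 gives $b_1\equiv U_1x+e_1$ and $b_2\equiv U_2x+e_2$. Since $S$ is integral,
$$b_2-Sb_1\equiv\Delta x+(e_2-Se_1)\pmod p.$$
Each error is at most $3nB(1+3n\sqrt p)\le12n^2B\sqrt p<p/(8B)\le\Delta/2$. The points $\Delta j$ for $j\in[-B:B]$ are at least $\Delta$ apart modulo $p$. Rounding therefore recovers $x$.

**Hardness without the key.** The experiment in Definition 5.1 is efficient. By item 1 and Theorem 4.1, we may replace $A$ by $2^{-\ell}WT$ at negligible cost. Now fix all randomness except $x$. The adversary's output is a function of $Tx$, which takes at most
$$(2nB\|T\|_\infty+1)^D=2^{O(D^*\log n)}$$
values. Take $\mathcal S$ to be the set of its possible outputs.

**Optimal precision.** Let $m=o(n/\log n)$. Put $d'=\lceil n^{1/3}\rceil$ and $p=2^\lambda$, where
$$\lambda=\Big\lceil\min\big\{\log^2n,\ \sqrt{(n/m)\log n}\big\}\Big\rceil.$$
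Then $\lambda=\omega(\log n)$, $\lambda=o(n/m)$, and $\mathrm{LWE}(d',p)$ holds by Assumption 3.1.

Put $\Delta=16n^2B$, and let $h$ be the largest integer with $\Delta(2B+1)^h\le p$. Thus $h\log(2B+1)=(1-o(1))\lambda$. Split the input into $k=\lceil n/h\rceil$ groups of at most $h$ coordinates. Let $\Pi\in\mathbb Z^{k\times n}$ read each group as the signed digits of a number in base $2B+1$. Sample $U_1\in\mathbb Z_p^{d'\times n}$ uniformly and set
$$U_2=SU_1+E+\Delta\Pi\bmod p,$$
where the entries of $S\in\mathbb Z^{k\times d'}$ and $E\in\mathbb Z^{k\times n}$ come from the LWE error distribution. Stack, pad and embed as before, with $r=\lceil(d'+k)/m\rceil$.

The matrix $U$ is pseudorandom by $\mathrm{LWE}(d',p)$, which gives items 1 and 3. The decoder obtains $\Delta\Pi x$ modulo $p$ with error $Ex+e_2-Se_1$. Each entry of this error is at most $7n^2B<\Delta/2$, so it recovers $\Pi x$ and hence $x$. The precision is
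$$\ell_0\le\frac{(d'+k)\lambda}m+\lambda+O(\log n)=(1+o(1))\,\frac nm\log(2B+1).$$

Conversely, an undetectable layer has polynomially bounded entries with high probability. Then $Ax$ takes at most $(2^\ell\,\mathrm{poly}(n))^m$ values. Recovering all $(2B+1)^n$ inputs requires $\ell\ge(n/m)\log(2B+1)-O(\log n)$. ∎

## 6 Collision Backdoors of Optimal Strength

For $b\in\mathbb R^m$, let $P(b)$ be the distribution of
$$G\,(I-zz^\top/n)+bz^\top/n,\qquad z\text{ uniform in }\{\pm1\}^n.$$
Given $z$, this is a Gaussian matrix $A$ conditioned on $Az=b$. For random $b$, the same notation denotes the mixture. The sampler of [BRV26] outputs $z$ and a matrix with distribution $P_\kappa:=P(b)$, where the $b_i$ are independent $\mathcal N(0,n)$ variables conditioned on $|b_i|\le\kappa\sqrt n$. We will prove the following.

**Theorem 6.1.** *Assume $\mathrm{LWE}(d,q)$, $D^*=o(n/\log n)$ and $\kappa\ge2^{-\ell}$. Every efficient test distinguishes $P_\kappa$ from $\mathcal N(0,1)^{m\times n}$ with advantage $O(\sqrt{m/n})$.*

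We use the second-moment proposition of [BRV26], with its slack parameter set to $1/2$.

**Fact 6.2** ([BRV26]). *If $m=o(n/\log n)$ and $\kappa\ge n^{-O(1)}$, then the order-two Rényi divergence of $P_\kappa$ from $\mathcal N(0,1)^{m\times n}$ is $O(m/n)$. Hence the total variation distance is $O(\sqrt{m/n})$, and events of negligible Gaussian probability have negligible probability under $P_\kappa$.*

### 6.1 Concentration in the Number of Solutions

Fix a width $w$. For $v\in\mathbb Z^D$, let $\mathcal T_v$ be the following distribution on $\mathbb Z^{D\times n}$. Choose $z\in\{\pm1\}^n$ uniformly, sample $T\sim\mathcal D_w^{D\times n}$ conditioned on $Tz=v$, and output only $T$. The row sums of $T$ reveal $v$ modulo $2$. The next lemma says that almost nothing else about a short $v$ is revealed.

**Lemma 6.3.** *Let $n\le K\le w\le\mathrm{poly}(n)$ and $D=o(n/\log n)$. If $v\equiv v'\pmod2$ and $\|v\|,\|v'\|\le w/K$, then $\mathcal T_v$ and $\mathcal T_{v'}$ are within total variation distance $O(1/K)$.*

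*Proof.* For $a,a'\ge w$ and $s^2=a^2+a'^2$, we have
$$\varphi_a(k)\,\varphi_{a'}(y-k)=\varphi_s(y)\,\varphi_{aa'/s}(k-ya^2/s^2),\qquad aa'/s\ge w/\sqrt2.$$
Sum over $k\in\mathbb Z$ using (2), and induct on $j$. For $1\le j\le n$, a signed sum of $j$ independent vectors from $\mathcal D_w^D$ takes each value $y\in\mathbb Z^D$ with probability
$$\big(1\pm e^{-\Omega(n^2)}\big)\,(2\pi jw^2)^{-D/2}\,e^{-\|y\|^2/(2jw^2)}.\tag{3}$$

Let $T\sim\mathcal D_w^{D\times n}$ be unconditioned. For $u\in\{v,v'\}$, let $p_u=\Pr(Tz=u)$, which does not depend on $z$. By (3), $p_u\ge2^{-o(n)}$. The density of $\mathcal T_u$ relative to the law of $T$ is the normalized number of solutions,
$$f_u(T)=\frac{|\{z\in\{\pm1\}^n:Tz=u\}|}{2^np_u}.$$

Fix $u,u'\in\{v,v'\}$. Let $z$ and $z'$ differ in $j$ coordinates, where $0<j<n$, and put $\rho=1-2j/n$. Then $Tz=X+Y$ and $Tz'=X-Y$, where $X$ and $Y$ are independent signed sums of $n-j$ and $j$ columns. The vectors $(u\pm u')/2$ are integral and have norm at most $w/K$. So (3) gives
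$$\frac{\Pr(Tz=u,\ Tz'=u')}{p_up_{u'}}=\big(1+O(K^{-2})\big)\left(\frac{n^2}{j(n-j)}\right)^{D/2}=\big(1+O(K^{-2})\big)\frac{2^D}{(1-\rho^2)^{D/2}}.$$
Average over uniform $z$ and $z'$. The pairs with $z'=\pm z$ contribute at most $2^{1-n}/p_u=2^{-\Omega(n)}$. Therefore
$$\mathbb E[f_uf_{u'}]=\big(1+O(K^{-2})\big)2^DM\pm2^{-\Omega(n)},\qquad M=\mathbb E\big[(1-\rho^2)^{-D/2}\,\mathbf 1(|\rho|<1)\big].$$

Here $\rho$ is an average of $n$ random signs. The range $|\rho|\le1/2$ contributes at most $\mathbb Ee^{D\rho^2}\le(1-2D/n)^{-1/2}$ to $M$. In the range $1/2<|\rho|<1$ we have $1-\rho^2\ge1/n$, so the contribution is at most $2e^{-n/8}n^{D/2}=o(1)$. Thus $M=O(1)$.

The main terms cancel in $\mathbb E(f_v-f_{v'})^2$, which is therefore $O(2^D/K^2)$. Both densities vanish unless the row sums of $T$ agree with $v$ modulo $2$. By (2) and (3), this event has probability $(1+o(1))2^{-D}$. Cauchy–Schwarz now gives
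$$\big(\mathbb E|f_v-f_{v'}|\big)^2\le(1+o(1))\,2^{-D}\,\mathbb E(f_v-f_{v'})^2=O(K^{-2}).\qquad∎$$

### 6.2 From Integer Matrices to Gaussian Matrices

The main step compares a tiny $\kappa$ with an inverse-polynomial one.

**Proposition 6.4.** *Assume $\mathrm{LWE}(d,q)$ and $D^*=o(n/\log n)$. Let $K=n^a$ for a constant integer $a\ge1$, and let $2^{-\ell}\le\kappa\le K^{-13}$. Put $\kappa'=2K^{-10}/\sqrt n$. Every efficient test distinguishes $P_\kappa$ from $P_{\kappa'}$ with advantage $O(1/K)$.*

In this subsection, $\approx$ means total variation distance $O(1/K)$, and $\approx_c$ means advantage $O(1/K)$ for every efficient test.

**Parameters.** Put $w=K^8$ and $\tau=K^{-10}$. Let $Q$ be the power of two for which $\eta=\tau/Q$ satisfies
$$K^6\eta\le\kappa\sqrt n<2K^6\eta.$$
Then $2\le Q\le2^\ell$. Take $C$ and $W$ from Lemma 4.2 and define
$$V=\eta\,\big[\ W\ \big|\ K^2QI_m\ \big].$$
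Let $D\le D^*$ now denote the number of columns of $V$. We pad witnesses, $\iota_1$ and $\iota_Q$ with zeros to this dimension, so $V\iota_1=\eta I$ and $V\iota_Q=\tau I$.

The entries of $V$ are integer multiples of $\eta$. Each row of $V$ has $\ell_1$ norm at most $2K^2\tau$. The last block of $V$ is $I/w$, so
$$w^2VV^\top=I+\Xi,\qquad\Xi\succeq0,\qquad\|\Xi\|_F\le w^2\tau^2mD\le K^{-2}.\tag{4}$$

**Smoothing.** Put $\nu=K^3\eta$, and let $\tilde P(b)$ be a sample of $P(b)$ plus $\nu G$. Lemma 3.3(a) gives
$$\tilde P(b)\approx\tilde P(b')\quad\text{whenever }\|b-b'\|_\infty\le5\eta.\tag{5}$$
We also claim that
$$\tilde P(b)\approx P_{h/\sqrt n}\quad\text{if $b$ is uniform in $[-h,h]^m$ and }K^6\eta\le h\le2\tau.\tag{6}$$
To see this, fix $z$. The part of the matrix orthogonal to $z$ has variance $1+\nu^2$ instead of $1$, which costs $\nu^2\sqrt{mn}$ by Lemma 3.3(d). Independently, its product with $z$ is $b$ plus $\mathcal N(0,\nu^2nI)$. This is within $m\nu\sqrt n/h\le K^{-3/2}$ of $b$. Finally, the uniform distribution on the cube is within $O(mh^2/n)$ of the truncated Gaussian.

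**Lemma 6.5.** *Let $v\in\mathbb Z^D$ be efficiently samplable given $C$, and let $T\sim\mathcal T_v$. Then $VT+\nu G\approx_c\tilde P(Vv)$.*

*Proof.* We prove this even when the test is given $C$, $v$ and $z$. For a matrix $X$ with $n$ columns, let $X'$ denote its first $n-1$ columns, and define $z'$ likewise.

Let $H\sim\mathcal N(0,w^2)^{D\times n}$ be conditioned on $Hz=v$. The rows of $H'$ are independent Gaussians with covariance $w^2(I-z'z'^\top/n)\succeq(w^2/n)I$. So Lemma 3.3 applies to $H'$, and to any set of its rows, with $s=K^7$ and $N\le K^2$. The probability mass function of $T'$ is proportional to the density of $H'$.

Let the columns of $T_0$ be $n-1$ fresh witnesses, so that $\|T_0\|_F\le K^4$. Let $U$ be uniform in $\{0,\dots,Q-1\}^{m\times(n-1)}$. Lemma 3.3(c), Lemma 3.3(a) and Lemma 4.2 give, in that order,
$$VT'\ \approx\ V\lfloor H'\rfloor\ \approx\ V\lfloor H'+T_0\rfloor=V\lfloor H'\rfloor+\eta WT_0\ \approx_c\ V\lfloor H'\rfloor+\eta U.$$
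In the last step, the reduction receives $C$ and samples $v$, $z$ and $H$ itself. The final matrix has the same distribution as $\lfloor V\lfloor H'\rfloor+\tau\Theta\rfloor_\eta$.

Let $H_1'$ be the rows of $H'$ selected by $\iota_Q$. Let $H_2'$ be the other rows, and $V_2$ the corresponding columns of $V$. Conditioning on $H'_2$, we have
$$V\lfloor H'\rfloor+\tau\Theta=\tau(\lfloor H_1'\rfloor+\Theta)+V_2\lfloor H_2'\rfloor\ \approx\ \tau H_1'+V_2\lfloor H_2'\rfloor\ \approx\ VH'.$$
The first approximation is Lemma 3.3(b). The second is Lemma 3.3(a), applied to $H'_1$ with the shift $\tau^{-1}V_2(H_2'-\lfloor H_2'\rfloor)$, whose Frobenius norm is at most $2K^3$. We conclude that $VT'\approx_c\lfloor VH'\rfloor_\eta$.

Append to each side the unique last column that makes its product with $z$ equal to $Vv$. The left side becomes $VT$. The right side becomes a matrix within Frobenius distance $\eta\sqrt{m(n+n^2)}\le2K^{3/2}\eta$ of $VH$. By Lemma 3.3(a), it follows that $VT+\nu G\approx_cVH+\nu G$.

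Finally, $VH=(wVG_0)(I-zz^\top/n)+Vvz^\top/n$ for a standard Gaussian $D\times n$ matrix $G_0$. By (4) and Lemma 3.3(d), $wVG_0$ is within $\sqrt n/K^2$ of a standard Gaussian matrix. Hence $VH+\nu G\approx\tilde P(Vv)$. ∎

*Proof of Proposition 6.4.* Let $b$ be uniform in $[-\kappa\sqrt n,\kappa\sqrt n]^m$, and let $t$ be a fresh witness. With $\mathbf 1$ the all-ones vector, define
$$v=\iota_1\lfloor b/\eta\rfloor,\qquad v'=v+4t-2\iota_Q\mathbf 1.$$
These vectors agree modulo $2$. Their entries are at most $3K^6$ in magnitude, so their norms are at most $K^7=w/K$. Moreover,
$$Vv=\lfloor b\rfloor_\eta,\qquad Vv'=\lfloor b\rfloor_\eta+4\eta Wt-2\tau\mathbf 1.$$
Let $u$ be uniform in $\{0,\dots,Q-1\}^m$. Then $b'=4\eta(u+\Theta)-2\tau\mathbf 1$ is uniform in $[-2\tau,2\tau)^m$. We have
$$
\begin{aligned}
P_\kappa&\approx\tilde P(Vv)&&\text{by (6) and (5)}\\
&\approx_cV\mathcal T_v+\nu G&&\text{by Lemma 6.5}\\
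&\approx V\mathcal T_{v'}+\nu G&&\text{by Lemma 6.3, for each fixed }C,b,t\\
&\approx_c\tilde P(Vv')&&\text{by Lemma 6.5}\\
&\approx_c\tilde P(\lfloor b\rfloor_\eta+4\eta u-2\tau\mathbf 1)&&\text{by Lemma 4.2}\\
&\approx\tilde P(b+b')&&\text{by (5)}\\
&\approx\tilde P(b')&&\text{since }m\kappa\sqrt n/\tau\le K^{-3/2}\\
&\approx P_{\kappa'}&&\text{by (6).}
\end{aligned}
$$
This proves the proposition. ∎

*Proof of Theorem 6.1.* If $\kappa>n^{-13}$, apply Fact 6.2. Otherwise, apply Proposition 6.4 with $K=n$, and then apply Fact 6.2 to $\kappa'$. ∎

### 6.3 Backdoors in Deep Neural Networks

Call $g$ *$(\alpha,\beta)$-bi-Lipschitz* if $\alpha\|u-u'\|\le\|g(u)-g(u')\|\le\beta\|u-u'\|$ for all $u,u'$. Its distortion is $\xi=\beta/\alpha$. Consider any efficient training procedure that takes a frozen first layer $A$ and always outputs such a $g$. The honest model uses a Gaussian $A$.

**Corollary 6.6.** *Under Assumption 3.1, let $m=n^{\Omega(1)}$, $m=o(n/\log n)$, $B\le\mathrm{poly}(n)$ and $0<\varepsilon<1$. Train with $A\sim P_\kappa$ and its key $z$, where $\kappa=2^{-n^{2-\varepsilon}/m}$. Then:*

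1. *efficient tests distinguish the model from an honest one with advantage $O(\sqrt{m/n})$;*
2. *$\|F(x+z)-F(x)\|\le\delta_0:=\beta\kappa\sqrt{mn}$ for every $x$; and*
3. *an efficient adversary given $F$ finds distinct $x_1,x_2\in[-B:B]^n$ with $\|F(x_1)-F(x_2)\|\le\delta_1:=\alpha/(56n^4B)$ with only negligible probability.*

*Thus the strength $\delta_1/\delta_0$ is at least $2^{n^{2-\varepsilon}/m}/(\xi\cdot\mathrm{poly}(n))$.*

*Proof.* Item 1 follows from Theorem 6.1 and (1). Item 2 follows from $\|Az\|\le\kappa\sqrt{mn}$.

For item 3, let $q'$ be the power of two in $[28n^3B,56n^3B)$. The adversary yields an efficient finder that, given $A$, outputs a nonzero $x\in[-2B:2B]^n$ with $\|Ax\|_\infty\le1/(nq')$.

We first rule this out for Gaussian $A$, by the usual reduction from LWE to finding short integer solutions. Let $(C,y)$ be an $\mathrm{LWE}(m,q')$ challenge with $C\in\mathbb Z_{q'}^{n\times m}$. Set $A=\mathsf{Lift}((C^\top+\Theta)/q')$, with center $0$, $\sigma=1$ and $\tau=1/n$. This matrix is within negligible distance of Gaussian.

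If the finder succeeds, every entry of $C^\top x$ is within $1+2nB$ of zero modulo $q'$. When $y=Cs+e$, the inner product $\langle x,y\rangle$ is then within $5n^3B$ of zero. When $y$ is uniform, $\langle x,y\rangle$ is uniform on the multiples of $\gcd(x_1,\dots,x_n,q')\le2B$. It is that close to zero with probability at most $(10n^3B+2B)/q'<1/2$. The resulting test has advantage at least half the finder's success probability, which must therefore be negligible.

By Fact 6.2, the success probability is also negligible under $P_{\kappa'}$ for every inverse-polynomial $\kappa'$. Success can be checked efficiently. So by Proposition 6.4, its probability under $P_\kappa$ is $O(n^{-a})$ for every constant $a$. ∎

### 6.4 Tightness

The upper bound uses the lattice of Lagarias and Odlyzko.

**Theorem 6.7.** *Suppose that the length of the shortest vector in a rank-$n$ lattice can be efficiently approximated within a factor $\gamma\ge1$. Put $r_0=2B\sqrt{2n}$ and $\delta=(3\gamma r_0)^{-2n/m}$. There is an efficient test that:*

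* *accepts every $A$ for which some nonzero $z\in[-2B:2B]^n$ has $\|Az\|_\infty\le\delta$; and*
* *accepts a Gaussian matrix with probability at most $3^{-n}$.*

*Proof.* Consider the lattice $\{(x,Ax/\delta):x\in\mathbb Z^n\}$. In the first case it has a nonzero vector of length at most $r_0$. In the second case, a nonzero vector of length at most $\gamma r_0$ requires $\|x\|_\infty\le\gamma r_0$ and $\|Ax\|_\infty\le\gamma r_0\delta$. For fixed $x\ne0$, the entries of $Ax$ are independent Gaussians of variance at least $1$. By a union bound, such a vector exists with probability at most
$$(3\gamma r_0)^n(\gamma r_0\delta)^m\le3^{-n}.$$
The approximation algorithm separates the two cases. ∎

The LLL algorithm [LLL82] achieves $\gamma=2^{n/2}$, for which $\delta=2^{-(1+o(1))n^2/m}$. Now take any undetectable backdoor in the model class of Section 6.3, whose holder finds $\delta_0$-collisions in $[-B:B]^n$. To evade this test it must have $\delta_0>\alpha\delta$. On the other hand, anyone can output the zero vector and a standard basis vector. With constant probability their outputs are within $2\beta\sqrt m$, so $\delta_1<2\beta\sqrt m$. The strength is therefore at most $\xi\cdot2^{(1+o(1))n^2/m}$. This completes the proof of Theorem 2.

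Similarly, an efficient algorithm with $\gamma=2^{n^{1-\varepsilon}}$ would detect $P_\kappa$ at $\kappa=2^{-O(n^{2-\varepsilon}/m)}$. So Theorem 2 can hold for every $\varepsilon$ only if all such approximations are hard in the worst case.

## 7 Concluding Remarks

The trainer's advantage in a compressing Gaussian layer continues well past the statistical threshold. Up to a factor $n^\varepsilon$ in the number of bits, it lasts until lattice reduction succeeds. In between, a layer that hides most of its input from every other efficient observer can disclose all of it to the trainer.

These results are asymptotic, and both backdoors depend on numerical precision. Rounding the outputs coarsely enough rules out full reconstruction. Taking the weight randomness from a trusted source, as [BRV26] recommend, rules out both constructions.

Two questions remain. First, is $P_\kappa$ undetectable at constant compression ratios? Our factorization spends $\Theta(\log n)$ bits per row, which limits it to $m=o(n/\log n)$. At constant ratio the problem is closely related to the negatively spiked Wishart problem of [BKW20]. Second, can reconstruction at the information-theoretic precision be made statistically undetectable?
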